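\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\title{Gaussian Process Transfer Learning Meets the Polynomial Plank Theorem: Sharp Bounds on Information Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much information can be lost when a Gaussian process summary is transferred from one support set to another under the squared exponential covariance function. The bound of Ouyang and Low on this loss involves an inverse covariance matrix and cannot be small unless the two support sets are close. We prove a stronger bound that has neither restriction. Suppose that the old support set comes within distance $h$ of every point of a centrally symmetric convex area of inradius $r$. Then the worst-case loss per entry is $\exp(-(r/h)\log(1/h)+O(1/h))$, even if the new support set lies in another area. When the data and the new support set range over balls centered in the area, we find the worst-case loss up to a polynomial factor that does not depend on the dimension. These results also identify the best constant in the classical exponential error bound for Gaussian kernel interpolation at scattered points of a box. The main tool is a stable form of the polynomial plank theorem. Finally, for data spread uniformly over a ball, we determine the exponent of the loss in terms of the mean quantization error and the dimension, up to an absolute constant.
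\end{abstract}

\section{Introduction}\label{sec:intro}

Mobile sensing agents that monitor a large environmental phenomenon cannot afford to exchange their raw observations. In \emph{Gaussian process} (GP) decentralized data fusion (Chen et al.\ 2015), each agent instead compresses its data into a summary attached to a \emph{support set} of locations. Ouyang and Low (2018) let the agents keep different support sets and convert a summary from one set $\cS$ to another set $\cS'$. The conversion replaces a cross-covariance matrix by a low-rank surrogate. Their main theorem bounds the resulting \emph{information loss} by adapting the clustering analysis of Zhang, Tsang, and Kwok (2008).

That bound has three limitations: (a) It contains the norm of the inverse covariance matrix of $\cS$, which blows up as $\cS$ becomes dense; (b) it contains the root-mean-square distance from $\cS'$ to $\cS$ as an additive term, so it stays large whenever an agent moves to a different area; and (c) it has no matching lower bound.

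Results on scattered data approximation go further. The Cauchy--Schwarz inequality bounds the loss in terms of the posterior standard deviation given $\cS$. If every point of a cube is within a small distance $h$ of $\cS$, this deviation is at most $\exp(-c\,h^{-1}\log(1/h))$ on the cube (Madych and Nelson 1992; Wendland 2005, Section~11.4; Rieger and Zwicknagl 2010). The size of this bound is governed by $c$, whose best value has not, to our knowledge, been identified in two or more dimensions. Even on an interval of length $2r$, the constant of Rieger and Zwicknagl is at most $r/24$ (see Karvonen, S\"arkk\"a, and Tanaka 2021, Section~4.2). Much more precise estimates are available in one dimension and on Cartesian grids (Yarotsky 2013; Karvonen and Suzuki 2022; Karvonen and Oates 2026), but they do not cover scattered points in several dimensions.

This paper gives bounds that hold for scattered support sets and remove all three limitations (Section~\ref{sec:main}):
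\begin{itemize}
\item[(a)] Theorem~\ref{thm1} is an explicit bound that implies the theorem of Ouyang and Low. It involves neither an inverse matrix nor the dimension, and it decays super-exponentially in $1/h$ even when $\cS'$ is far from $\cS$.
\item[(b)] Theorem~\ref{thm2} shows that this bound is optimal up to a polynomial factor. In particular, the best value of $c$ for a box with shortest side $2r$ is $r/2$, in every dimension.
\item[(c)] Theorem~\ref{thm3} replaces $h$ by the mean quantization error used by Ouyang and Low. The decay remains super-exponential for well-spread data, but its exponent is now inversely proportional to the dimension.
\end{itemize}

The first two results are our main contribution. They build on the \emph{polynomial plank theorem} of Glazyrin, Karasev, and Polyanskii (2023): for any nonzero real polynomial of degree $n$, the unit ball has a point at distance at least $1/n$ from its zeros. We borrow their radial multiplier. We also use the idea of comparing a function with a cosine at its maximum, which they take from Ortega-Moreno (2021) and Zhao (2022), and which also appears in the proof of Beurling's sampling theorem by Olevskii and Ulanovskii (2012). Our addition is a quantitative inequality for functions that are only close to a polynomial on each line separately.

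\section{Background and Notations}\label{sec:back}

\paragraph{Transfer of GP Summaries.}
Locations lie in $\R^d$ and are measured in length-scale units. That is, $x$ stands for $\Lambda^{-1}x$, where $\Lambda$ is the diagonal matrix of length-scales. The squared exponential covariance function with signal variance $\sigma_s^2$ is then
\[
\sigma_{xx'}\triangleq\sigma_s^2\,k(x,x'),\qquad k(x,x')\triangleq\exp(-\|x-x'\|^2/2).
\]
We write $\Sigma_{\mathcal{B}\mathcal{B}'}\triangleq(\sigma_{xx'})_{x\in\mathcal{B},x'\in\mathcal{B}'}$. The closed ball with center $o$ and radius $r$ is $B(o,r)$, and $B_r\triangleq B(0,r)$.

Let $\cD$ be the set of locations observed by an agent, $\cS$ its old support set, and $\cS'$ its new one. All three are finite and nonempty. A summary based on $\cS'$ requires $\Sigma_{\cS'\cD}$, which is unavailable once the data have been discarded. The transfer mechanism uses $\Sigma_{\cS'\cS}\Sigma_{\cS\cS}^{-1}\Sigma_{\cS\cD}$ in its place. As in the proof of Ouyang and Low, these four matrices contain no noise variance. Proposition~\ref{prop2} treats noise in $\Sigma_{\cS\cS}$.

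\begin{defn}[Information Loss]
Let $\Sigma_{\cS'\cD|\cS}\triangleq\Sigma_{\cS'\cD}-\Sigma_{\cS'\cS}\Sigma_{\cS\cS}^{-1}\Sigma_{\cS\cD}$. The information loss is $\|\Sigma_{\cS'\cD|\cS}\|_F$, and the loss per entry is
\[
\cL\triangleq\|\Sigma_{\cS'\cD|\cS}\|_F\big/\big(\sigma_s^2\sqrt{|\cS'||\cD|}\big).
\]
\end{defn}

Let $c(x)$ be a point of $\cS$ nearest to $x$. The \emph{mean quantization errors} $\epsilon_{\cD}$ and $\epsilon_{\cS'}$ are the averages of $\|x-c(x)\|^2$ over $\cD$ and $\cS'$. Let $T$ and $T'$ be the largest numbers of points of $\cD$ and of $\cS'$, respectively, that share a value of $c$. Theorem~1 of Ouyang and Low (2018) states that
\begin{equation}\label{old}
\|\Sigma_{\cS'\cD|\cS}\|_F\le\sqrt{3/e}\,\sigma_s^2|\cS|TT'\Big(\sqrt{\epsilon_{\cS'}}+\sqrt{\epsilon_{\cS'}+\epsilon_{\cD}}+\sqrt{\epsilon_{\cD}}+\sigma_s^2\|\Sigma_{\cS\cS}^{-1}\|_F|\cS|\sqrt{3\epsilon_{\cS'}\epsilon_{\cD}/e}\Big).
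\end{equation}

\paragraph{The Power Function.}
The reproducing kernel Hilbert space $\cH$ of $k$ consists of the functions
\begin{equation}\label{rkhs}
f(x)=e^{-\|x\|^2/2}F(x),\qquad F(x)=\sum_{\alpha\in\mathbb{N}_0^d}c_\alpha x^\alpha,\qquad \|f\|_\cH^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty
\end{equation}
(Minh 2010). By the Cauchy--Schwarz inequality, $F$ is entire and
\begin{equation}\label{growth}
|F(z)|\le\|f\|_\cH\,e^{\|z\|^2/2}\qquad(z\in\mathbb{C}^d).
\end{equation}
The subspace of functions vanishing on $\cS$ has reproducing kernel $k_\cS(x,x')\triangleq\sigma_s^{-2}(\sigma_{xx'}-\Sigma_{x\cS}\Sigma_{\cS\cS}^{-1}\Sigma_{\cS x'})$. So the \emph{power function} $P_\cS(x)\triangleq k_\cS(x,x)^{1/2}$, which is the normalized posterior standard deviation, satisfies
\begin{equation}\label{power}
P_\cS(x)=\max\{|f(x)|:\|f\|_\cH\le1,\ f|_\cS=0\},\qquad |k_\cS(x,x')|\le P_\cS(x)P_\cS(x').
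\end{equation}

\begin{defn}[Cover]
A support set $\cS$ is an $h$-cover of $\Omega\subset\R^d$ if every point of $\Omega$ is within distance $h$ of $\cS$.
\end{defn}

The points of a cover may be arbitrarily close to each other and may lie outside $\Omega$.

\section{Sharp Bounds on Information Loss}\label{sec:main}

\paragraph{A Stable Plank Inequality.}
By \eqref{power}, we have to bound a function that vanishes on a cover. In one dimension, the remainder formula for polynomial interpolation does this. In several dimensions a line need not contain more than two support points, so the formula cannot be applied to the zeros directly. Nevertheless, the bound turns out to be essentially the one for equally spaced points on a diameter.

\begin{defn}[Node Polynomial and Effective Distance]\label{def:phi}
Given $r>0$ and an integer $n\ge1$, let $t_j\triangleq-r+(2j-1)r/n$ for $j=1,\dots,n$, and define
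\[
\omega_n(t)\triangleq\prod_{j=1}^n(t-t_j),\qquad \phi_r(\rho)\triangleq\exp\Big(\frac1{2r}\int_{-r}^r\log|\rho-t|\,dt\Big)\quad(\rho\ge0).
\]
\end{defn}

The function $\phi_r$ is increasing, since
\begin{equation}\label{dphi}
(\log\phi_r)'(\rho)=\frac1{2r}\log\frac{r+\rho}{|r-\rho|}.
\end{equation}
It satisfies $\phi_r(0)=r/e$ and $\phi_r(r)=2r/e$. Pairing $t$ with $-t$ gives $\rho^2-r^2\le\phi_r(\rho)^2\le\rho^2$ for $\rho\ge r$.

\begin{prop}\label{prop1}
Let $\cS$ be an $h$-cover of $B_r$ and let $n$ be an integer with $1\le n<r/h$. Let $F:\R^d\to\R$ be continuous on $B_r$, with $|F|\le\delta_0$ on $\cS$. Suppose that on every line meeting $B_r$ there is a real polynomial $p$ of degree at most $n$ such that
\begin{equation}\label{linewise}
|F(x)-p(x)|\le\delta\,|\omega_n(\|x\|)|\quad\text{for all $x$ on that line.}
\end{equation}
Then, for all $x\in\R^d$,
\[
|F(x)|\le\frac{12}{(1-nh/r)^2}\big(\delta+\delta_0(e/r)^n\big)\,\phi_r(\|x\|)^n.
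\]
\end{prop}

Appendix~\ref{app:prop1} gives the proof.

\medskip\noindent\emph{Remark.} The case $\delta=\delta_0=0$ is the polynomial plank theorem. The polynomials on different lines need not be restrictions of one multivariate polynomial. This freedom lets us use univariate interpolation on each line, and it keeps the dimension out of the bounds.

\paragraph{Information Loss from a Scattered Support Set.}
Applying Proposition~\ref{prop1} to a truncation of the function $F$ in \eqref{rkhs} gives our main result.

\begin{thm}\label{thm1}
Let $\sigma_{xx'}$ be the squared exponential covariance function. For all $\cS,\cS',\cD\subset\R^d$,
\begin{equation}\label{main}
\|\Sigma_{\cS'\cD|\cS}\|_F\le\sigma_s^2\Big(\sum_{x\in\cS'}\beta(x)^2\Big)^{1/2}\Big(\sum_{x\in\cD}\beta(x)^2\Big)^{1/2},
\end{equation}
where $\beta(x)$ may be chosen, separately for each $x$, in either of two ways:
\begin{itemize}
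\item[(a)] $\beta(x)=\big(1-e^{-\|x-c(x)\|^2}\big)^{1/2}$;
\item[(b)] for any ball $B(o,r)$ of which $\cS$ is an $h$-cover, and any integer $1\le n<r/h$,
\[
\beta(x)=\frac{24e\,(n+r^2+2)\,e^{r^2/2}}{(1-nh/r)^2}\Big(\sqrt{e/n}\;\phi_r(\|x-o\|)\Big)^n.
\]
\end{itemize}
\end{thm}

The proof is given in Appendix~\ref{app:thm1}. Choice (a) is elementary and we do not claim it as new; Oglic and G\"artner (2017) give a closely related bound for the Nystr\"om method. We include it because it already implies \eqref{old}. Indeed, it bounds the loss by $\sigma_s^2\sqrt{|\cS'||\cD|\epsilon_{\cS'}\epsilon_\cD}$. We have $|\cS|T\ge|\cD|$ and $|\cS|T'\ge|\cS'|$, and each diagonal entry of $\sigma_s^2\Sigma_{\cS\cS}^{-1}$ is at least $1$. So the last term of \eqref{old} alone is at least $\sqrt{|\cS||\cS'||\cD|}$ times this bound.

Choice (b) shows that $\cS'$ need not be close to $\cS$. The bound \eqref{old} never gives anything better than $\cL\le\sqrt{\epsilon_{\cS'}}$. In contrast, if $\cS$ is an $h$-cover of $B_r$, $\cD\subset B_r$, and $\cS'\subset B_{\rho'}$, then choice (b) with $n=\lfloor r/h\rfloor-1$ gives
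\[
\cL\le(1/h)^{O(1)}\,\big(2h\,\phi_r(\rho')\big)^{r/h}\qquad(h\to0).
\]

\paragraph{Worst-Case Information Loss.}
Both the exponent $r/h$ and the base of this power are exact.

\begin{thm}\label{thm2}
Let the local area $\Omega\subset\R^d$ be compact, convex, and symmetric about the origin, with inradius $r>0$. Let $\cA,\cA'\subset\R^d$ be bounded sets with nonempty interiors. Let $W(h)$ be the supremum of $\cL$ over all $h$-covers $\cS$ of $\Omega$, all $\cD\subset\cA$, and all $\cS'\subset\cA'$. Then, as $h\to0$,
\begin{equation}\label{first}
\log W(h)=-\frac rh\log\frac1h+O\Big(\frac1h\Big).
\end{equation}
If $\cA=B_\rho$ and $\cA'=B_{\rho'}$, then
\begin{equation}\label{second}
\log W(h)=\frac rh\log\frac{e\,h\,\phi_r(\rho)\,\phi_r(\rho')}{r}+O\Big(\log\frac1h\Big).
\end{equation}
In \eqref{second}, the implied constant and the range of $h$ depend only on $r$, $\rho$, and $\rho'$.
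\end{thm}

Appendix~\ref{app:thm2} proves this. Taking $\cA=\cA'=\Omega$ gives $W(h)=\sup_\cS\sup_\Omega P_\cS^2$. When $\Omega$ is a box, the support sets used for the lower bound then lie inside $\Omega$. Hence the worst-case error of Gaussian kernel interpolation over the unit ball of $\cH$, on a box with shortest side $2r$ and at fill distance at most $h$, is
\[
\exp\Big(-\frac r{2h}\log\frac1h+O\Big(\frac1h\Big)\Big).
\]

\paragraph{Information Loss from the Mean Quantization Error.}
A small $\epsilon_\cD$ allows $\cS$ to have holes, and by itself it cannot force fast decay. For example, $\cL=1-e^{-\epsilon_\cD}$ when $|\cS|=1$ and $\cS'=\cD=\{x\}$. Fast decay returns once the data are spread out.

Let $\mu$ be a probability distribution on $B_r$ whose density is at most $\kappa$ times the uniform density. The uniform distribution on a box inside $B_r$ is an example. Let $w_\cD$ be the $2$-Wasserstein distance between $\mu$ and the empirical distribution of $\cD$. If the observed locations are drawn independently from $\mu$, then $w_\cD\to0$ almost surely as their number grows.

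\begin{thm}\label{thm3}
Fix $d$, $r$, $\rho'>0$, and $\mu$. Let $V(\zeta)$ be the supremum of $\cL$ over all $\cS\subset\R^d$, $\cD\subset B_r$, and $\cS'\subset B_{\rho'}$ with $\sqrt{\epsilon_\cD}+w_\cD\le\zeta$. Then, as $\zeta\to0$,
\[
\log V(\zeta)\le-\frac{r}{150\,\kappa d\,\zeta}\log\frac1\zeta+O\Big(\frac1\zeta\Big).
\]
If $\mu$ is uniform on $B_r$, so that $\kappa=1$, then also
\[
\log V(\zeta)\ge-\frac{12\,r}{d\,\zeta}\log\frac1\zeta-O\Big(\frac1\zeta\Big).
\]
\end{thm}

The proof, in Appendix~\ref{app:thm3}, follows Yomdin (2011) in passing from a discrete set to a polynomial sublevel set of large volume. The dependence on $d$ in the upper bound comes from the tube estimate of Basu and Lerario (2023). Note that $\epsilon_{\cS'}$ plays no role.

\paragraph{Other Covariance Functions and Noisy Support Sets.}
Proposition~\ref{prop1} does not require analyticity or exact zeros. It therefore also covers differentiable Mat\'ern covariance functions and noise on the support set.

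\begin{prop}\label{prop2}
Let $k(x,x')=\int e^{i\xi^\top(x-x')}d\nu(\xi)$ for a symmetric probability measure $\nu$. Let $o,r,h,n$ be as in Theorem~\ref{thm1}(b), and suppose that $m_{2n}\triangleq\sup_{\|u\|=1}\int(\xi^\top u)^{2n}d\nu(\xi)$ is finite. Replace $\Sigma_{\cS\cS}$ by $\Sigma_{\cS\cS}+\lambda\sigma_s^2I$, assumed invertible, where $\lambda\ge0$. Then \eqref{main} holds with
\[
\beta(x)=\frac{12}{(1-nh/r)^2}\Big(\frac{\sqrt{m_{2n}}}{n!}+\sqrt\lambda\,(e/r)^n\Big)\phi_r(\|x-o\|)^n.
\]
\end{prop}

See Appendix~\ref{app:prop2} for the proof. Some term in $\lambda$ is unavoidable, since $\cL=\lambda/(1+\lambda)$ when $\cS=\cS'=\cD$ is a single point.

\section{Conclusion}

This paper has determined the worst-case information loss of transferring a GP summary from a scattered support set. To leading order, the loss depends only on the covering radius of the old support set and the inradius of its area. The distance to the new support set enters at the next order. We have not optimized the polynomial factor in Theorem~\ref{thm1}(b), so choice (a) remains the better one for sparse support sets. Two questions are left open: the exact constant in Theorem~\ref{thm3}, and the exact constant in \eqref{first} for convex areas without central symmetry, where Theorem~\ref{thm1} gives only an upper bound.

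\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, S., and Lerario, A. 2023. Hausdorff approximations and volume of tubes of singular algebraic sets. \emph{Math. Ann.} 387. arXiv:2104.05053.

Brudnyi, Yu. A., and Ganzburg, M. I. 1973. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.

Chen, J.; Low, K. H.; Yao, Y.; and Jaillet, P. 2015. Gaussian process decentralized data fusion and active sensing for spatiotemporal traffic modeling and prediction in mobility-on-demand systems. \emph{IEEE Trans. Autom. Sci. Eng.} 12.

Duffin, R. J., and Schaeffer, A. C. 1937. Some inequalities concerning functions of exponential type. \emph{Bull. Amer. Math. Soc.} 43.

Glazyrin, A.; Karasev, R.; and Polyanskii, A. 2023. Covering by planks and avoiding zeros of polynomials. \emph{Int. Math. Res. Not.} arXiv:2112.05382.

Karvonen, T., and Oates, C. J. 2026. Why not to use the Gaussian kernel. arXiv:2608.26974.

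Karvonen, T.; S\"arkk\"a, S.; and Tanaka, K. 2021. Kernel-based interpolation at approximate Fekete points. \emph{Numer. Algorithms} 87. arXiv:1912.07316.

Karvonen, T., and Suzuki, Y. 2022. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.

Madych, W. R., and Nelson, S. A. 1992. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. \emph{J. Approx. Theory} 70.

Minh, H. Q. 2010. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. \emph{Constr. Approx.} 32.

Oglic, D., and G\"artner, T. 2017. Nystr\"om method with kernel k-means++ samples as landmarks. In \emph{Proc. ICML}.

Olevskii, A., and Ulanovskii, A. 2012. On multi-dimensional sampling and interpolation. \emph{Anal. Math. Phys.} 2.

Ortega-Moreno, O. 2021. An optimal plank theorem. \emph{Proc. Amer. Math. Soc.} 149.

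Ouyang, R., and Low, K. H. 2018. Gaussian process decentralized data fusion meets transfer learning in large-scale distributed cooperative perception. In \emph{Proc. AAAI}. arXiv:1711.06064.

Rieger, C., and Zwicknagl, B. 2010. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. \emph{Adv. Comput. Math.} 32.

Wendland, H. 2005. \emph{Scattered Data Approximation}. Cambridge University Press.

Yarotsky, D. 2013. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. \emph{J. Approx. Theory} 166.

Yomdin, Y. 2011. Remez-type inequality for discrete sets. \emph{Israel J. Math.} 186.

Zhang, K.; Tsang, I. W.; and Kwok, J. T. 2008. Improved Nystr\"om low-rank approximation and error analysis. In \emph{Proc. ICML}.

Zhao, Y. 2022. Exploring a planet, revisited. \emph{Amer. Math. Monthly} 129.
\par}

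\appendix

\section{Proof of Proposition~\ref{prop1}}\label{app:prop1}

Let $a\triangleq r/n$ and
\[
\psi(t)\triangleq\cos\frac{\pi(r-t)}{2a},\qquad G(t)\triangleq\frac{\psi(t)}{\omega_n(t)}.
\]
The function $\psi$ vanishes at every $t_j$, and both $\psi$ and $\omega_n$ have the parity of $n$. So $G$ is an even entire function of exponential type $\pi/(2a)$. Up to scaling, it is the multiplier of Glazyrin, Karasev, and Polyanskii (2023). We first estimate its size.

\begin{lem}\label{lem1}
There is a continuous function $\Phi$ on $[0,\infty)$ with $\phi_r^n\le\Phi\le2\phi_r^n$ such that $\omega_n=\psi\Phi$ on $[0,r]$ and $\omega_n=\Phi$ on $[r,\infty)$. In particular, $G=1/\Phi$ on $[0,r]$, and $|G|\le1/\Phi\le(e/r)^n$ on $[0,\infty)$.
\end{lem}

\begin{proof}
Let $\gamma(y)\triangleq\Gamma(y+\frac12)(e/y)^y$, with $\gamma(0)=\sqrt\pi$. Gauss's integral for the digamma function gives
\[
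(\log\gamma)'(y)=\int_0^\infty e^{-yt}\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)dt>0,
\]
and $\gamma(y)\to\sqrt{2\pi}$ by Stirling's formula. So $\sqrt\pi\le\gamma\le\sqrt{2\pi}$.

Put $y_\pm\triangleq|r\pm\rho|/(2a)$. Since $\rho-t_j=2a(y_++\frac12-j)$,
\[
\omega_n(\rho)=(2a)^n\,\Gamma(y_++\tfrac12)\big/\Gamma(y_++\tfrac12-n).
\]
If $\rho\le r$, then $y_++y_-=n$, and the integral in Definition~\ref{def:phi} gives $\phi_r(\rho)^n=(2a)^n(y_+/e)^{y_+}(y_-/e)^{y_-}$. By the reflection formula, $\omega_n=\psi\Phi$ with $\Phi\triangleq\phi_r^n\,\gamma(y_+)\gamma(y_-)/\pi$.

If $\rho\ge r$, then $y_+-y_-=n$ and $\phi_r(\rho)^n=(2a)^n(y_+/e)^{y_+}(y_-/e)^{-y_-}$. So $\omega_n=\Phi$ with $\Phi\triangleq\phi_r^n\,\gamma(y_+)/\gamma(y_-)$. The two definitions agree at $\rho=r$, and in both cases $1\le\Phi/\phi_r^n\le2$.
\end{proof}

Let $M\triangleq\max_{x\in B_r}|F(x)G(\|x\|)|$. We bound $F$ everywhere in terms of $M$, and then we bound $M$.

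\paragraph{Step 1: Extension Beyond the Ball.}
Fix a unit vector $u$, and let $p(t)$ be the polynomial in \eqref{linewise} for the line $x=tu$. At the points $v_l\triangleq-r+2al$, $l=0,\dots,n$, we have $|\psi(v_l)|=1$. Hence $|F(v_lu)|\le M|\omega_n(v_l)|$ and $|p(v_l)|\le(M+\delta)|\omega_n(v_l)|$.

Let $L_0,\dots,L_n$ be the Lagrange basis for these points. For $t>r$, both $L_l(t)$ and $\omega_n(v_l)$ have sign $(-1)^{n-l}$. Therefore
\[
|p(t)|\le(M+\delta)\sum_{l=0}^n\omega_n(v_l)L_l(t)=(M+\delta)\,\omega_n(t),
\]
and so $|F(tu)|\le(M+2\delta)\omega_n(t)$. Together with Lemma~\ref{lem1} and the definition of $M$, this gives
\begin{equation}\label{global}
|F(x)|\le(M+2\delta)\,\Phi(\|x\|)\qquad(x\in\R^d).
\end{equation}

\paragraph{Step 2: Bound on $M$.}
Put $A\triangleq M+3\delta$, $\Delta\triangleq\delta+\delta_0(e/r)^n$, and $\eta\triangleq1-nh/r$. By \eqref{global} and Lemma~\ref{lem1}, it suffices to prove $A\le6\Delta/\eta^2$. We may assume $A>4\Delta$, so that $\theta\triangleq\Delta/A<1/4$.

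Changing the sign of $F$ if necessary, choose $x_0\in B_r$ with $F(x_0)G(\|x_0\|)=M$. Choose $s\in\cS$ with $\|s-x_0\|\le h$. Write a line through both points as $x=b+tu$, with $\|u\|=1$ and $b\perp u$, and let $\tau_0$ and $\tau_1$ be the parameters of $x_0$ and $s$. With $p$ the polynomial in \eqref{linewise} for this line, define
\[
g(t)\triangleq p(t)\,G\big(\sqrt{\|b\|^2+t^2}\big).
\]
Since $G$ is even, $g$ is entire. It has exponential type at most $\pi/(2a)$, because the square root has modulus at most $\|b\|+|t|$. For real $t$, it is real and \eqref{linewise} gives $|g(t)-F(x)G(\|x\|)|\le\delta|\psi(\|x\|)|\le\delta$. Using \eqref{global} and Lemma~\ref{lem1}, we obtain
\[
\sup_{\R}|g|\le A,\qquad g(\tau_0)\ge A-4\delta\ge(1-4\theta)A,\qquad g(\tau_1)\le\Delta=\theta A.
\]

The inequality of Duffin and Schaeffer (1937) states that an entire function $g$ of exponential type at most $\sigma$, real and bounded by $A$ on $\R$, satisfies $g'^2+\sigma^2g^2\le\sigma^2A^2$ on $\R$. Thus $\arccos(g/A)$ is Lipschitz with constant $\pi/(2a)$, and
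\[
\arccos\theta-\arccos(1-4\theta)\le\frac{\pi h}{2a}=\frac\pi2(1-\eta).
\]
For $0\le v\le1$, we have $\arccos v\ge\frac\pi2(1-v)$ and $\arccos(1-v)\le\frac\pi2\sqrt v$. It follows that $\eta\le\theta+2\sqrt\theta$. Hence $\sqrt\theta\ge\sqrt{1+\eta}-1\ge\eta/(1+\sqrt2)$, and $A=\Delta/\theta\le6\Delta/\eta^2$. \qed

\section{Proof of Theorem~\ref{thm1}}\label{app:thm1}

The next lemma supplies the interpolation nodes on each line.

\begin{lem}\label{lem2}
Consider a line $x=b+tu$ with $\|u\|=1$, $b\perp u$, and $\|b\|\le r$. There is a monic polynomial $q$ of degree $n$ with real zeros such that
\begin{itemize}
\item[(i)] $|q(t)|\le|\omega_n(\|x\|)|$ for all real $t$;
\item[(ii)] $|q(z)|\ge n^{n/2}$ for all complex $z$ with $|z|^2\ge n+r^2-\|b\|^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\iota\in\{0,1\}$ be the parity of $n$, and put
\[
q(t)\triangleq t^\iota\prod_{t_j>0}\big(t^2-\max\{t_j^2-\|b\|^2,0\}\big).
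\]
We have $\omega_n(\|x\|)=\|x\|^\iota\prod_{t_j>0}(t^2+\|b\|^2-t_j^2)$, and comparing the factors one by one gives (i). In the range of (ii), each quadratic factor of $q$ has modulus at least $n$, and $|z|\ge\sqrt n$.
\end{proof}

The entries of $\Sigma_{\cS'\cD|\cS}$ are $\sigma_s^2k_\cS(x',x)$. By \eqref{power}, it suffices to prove $P_\cS(x)\le\beta(x)$. For choice (a), \eqref{power} gives $P_\cS(x)^2\le P_{\{c(x)\}}(x)^2=1-k(x,c(x))^2$, as required.

For choice (b), translate so that $o=0$, and put $R^2\triangleq n+r^2+1$. If $\|x\|>R$, then $\phi_r(\|x\|)^2\ge n$, so $\beta(x)\ge1\ge P_\cS(x)$. It remains to treat $x\in B_R$.

Let $f$ vanish on $\cS$ with $\|f\|_\cH\le1$, and let $F$ be as in \eqref{rkhs}. Let $\widetilde F$ equal $F$ on $B_R$ and $0$ elsewhere. Then $\widetilde F$ vanishes on $\cS$ and is continuous on $B_r$. We will verify \eqref{linewise} for $\widetilde F$.

Fix a line as in Lemma~\ref{lem2}, and write $H(z)\triangleq F(b+zu)$ for complex $z$. Let $p$ be the real polynomial of degree less than $n$ that interpolates $H$ at the zeros of $q$, counted with multiplicity. Then $H=p+qQ$ with $Q$ entire. Define positive numbers $R_0$, $R_+$, and $R_-$ by
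\[
R_0^2\triangleq R^2-\|b\|^2,\qquad R_\pm^2\triangleq R_0^2\pm1.
\]
Given a real $t$, let $\varrho\triangleq R_+$ if $|t|\le R_0$, and $\varrho\triangleq R_-$ otherwise. By Lemma~\ref{lem2}(ii), all zeros of $q$ lie inside the circle $|z|=\varrho$. We claim that
\begin{equation}\label{contour}
\widetilde F(b+tu)-p(t)=\frac{q(t)}{2\pi i}\oint_{|z|=\varrho}\frac{H(z)\,dz}{q(z)(z-t)}.
\end{equation}
To see this, split the integrand into $Q(z)/(z-t)$ and the rational function $p(z)/(q(z)(z-t))$, which is $O(|z|^{-2})$ at infinity. If $|t|\le R_0$, then $t$ is inside the circle. The first part contributes $q(t)Q(t)=H(t)-p(t)$ and the second contributes $0$. If $|t|>R_0$, then $t$ is outside. The first part contributes $0$, and the second contributes $-p(t)$ from its only exterior pole. This proves \eqref{contour}.

On the circle, $\|b+zu\|^2=\|b\|^2+\varrho^2\le R^2+1$. So $|H|\le e^{(R^2+1)/2}$ by \eqref{growth}, while $|q|\ge n^{n/2}$ by Lemma~\ref{lem2}(ii). Moreover,
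\[
\frac{\varrho}{|z-t|}\le\frac\varrho{|\varrho-R_0|}=\varrho(\varrho+R_0)\le2(R^2+1).
\]
By \eqref{contour} and Lemma~\ref{lem2}(i), condition \eqref{linewise} holds for $\widetilde F$ with
\[
\delta=2(R^2+1)\,e^{(R^2+1)/2}\,n^{-n/2}=2e\,(n+r^2+2)\,e^{r^2/2}(e/n)^{n/2}.
\]
Proposition~\ref{prop1} with $\delta_0=0$ now gives $|f(x)|\le|\widetilde F(x)|\le\beta(x)$ on $B_R$. Maximizing over $f$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm2}}\label{app:thm2}

The sets $\cA$ and $\cA'$ may be disjoint, so a lower bound on the power function is not enough. We need a lower bound on off-diagonal values of $k_\cS$, which we first prove in one dimension.

\begin{lem}\label{lem3}
Fix $r,\rho_*>0$, and let $\cS_1\subset\R$ be the set of zeros of $\omega_N$. For all $N\ge N_0(r,\rho_*)$ and all $t,t'\in[-\rho_*,\rho_*]$,
\[
|k_{\cS_1}(t,t')|\ge\tfrac12e^{-\rho_*^2-2r^2}\,|\omega_N(t)\,\omega_N(t')|/N!.
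\]
\end{lem}

\begin{proof}
Assume $t\notin\cS_1$, since the claim is otherwise trivial. Let $m\triangleq\lfloor N/2\rfloor$. The only monomials in $\omega_N(z)$ are $z^{N-2l}$ for $0\le l\le m$, with coefficients of modulus at most $\binom ml r^{2l}$. Also,
\[
\binom ml^2\frac{(N-2l)!}{N!}=\frac1{l!^2}\prod_{j=0}^{l-1}\frac{(m-j)^2}{(N-2j)(N-2j-1)}\le\frac1{l!^2}.
\]
By \eqref{rkhs}, the function $e^{-z^2/2}\omega_N(z)$ has squared norm at most $N!\sum_l r^{4l}/l!^2\le N!\,e^{2r^2}$. So \eqref{power} gives
\begin{equation}\label{plow}
P_{\cS_1}(t)\ge e^{-t^2/2-r^2}|\omega_N(t)|/\sqrt{N!}.
\end{equation}

Let $f\triangleq k_{\cS_1}(t,\cdot)/P_{\cS_1}(t)$. It has norm $1$ and vanishes on $\cS_1$, so $f(z)=e^{-z^2/2}\omega_N(z)Q(z)$ with $Q$ entire. Since $f(t)=P_{\cS_1}(t)$, inequality \eqref{plow} gives $|Q(t)|\ge e^{-r^2}/\sqrt{N!}$.

On the circle $|z|^2=N+r^2$ we have $|\omega_N|\ge N^{N/2}$. By \eqref{growth} and Stirling's formula,
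\[
|Q(z)|\le e^{r^2/2}(e/N)^{N/2}=O\big(N^{1/4}/\sqrt{N!}\big)
\]
on this circle and hence inside it. For large $N$, Cauchy's estimate on discs of radius $\sqrt N/2$ gives $|Q'|=O(N^{-1/4}/\sqrt{N!})$ on $[-\rho_*,\rho_*]$. Thus $|Q(t')|\ge\frac12e^{-r^2}/\sqrt{N!}$ for $N\ge N_0(r,\rho_*)$. The lemma follows from \eqref{plow} and $k_{\cS_1}(t,t')=P_{\cS_1}(t)f(t')$.
\end{proof}

\paragraph{Upper Bound.}
Choose $\rho,\rho'$ with $\cA\subset B_\rho$ and $\cA'\subset B_{\rho'}$. By symmetry and convexity, $B_r\subset\Omega$. Apply Theorem~\ref{thm1}(b) with $n=\lfloor r/h\rfloor-1$, for which $1-nh/r\ge h/r$. This gives
\[
\log W(h)\le J(n)+O(\log(1/h)),\qquad J(y)\triangleq y\log\big(e\,\phi_r(\rho)\phi_r(\rho')/y\big).
\]
If $|y-r/h|\le2$, then $J(y)=J(r/h)+O(\log(1/h))$. The upper bounds in \eqref{first} and \eqref{second} follow.

\paragraph{Lower Bound.}
The ball $B_r$ touches the boundary of $\Omega$, and a supporting hyperplane of $\Omega$ at a contact point is tangent to $B_r$. After a rotation, symmetry therefore gives $\Omega\subset[-r,r]\times\R^{d-1}$.

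Let $N\triangleq\lfloor r/h\rfloor+1$ and $a\triangleq r/N<h$. For small $h$, we can choose $x=(t,y)\in\cA$ and $x'=(t',y')\in\cA'$ with $t,t'\in r+2a\mathbb{Z}$. This lattice is symmetric about $0$, and $|\psi|=1$ on it. So Lemma~\ref{lem1}, applied with $N$ in place of $n$, gives $|\omega_N(t)|\ge\phi_r(|t|)^N$, and likewise for $t'$.

Let $\cS_1$ be the set of zeros of $\omega_N$. Let $\cS_2\subset\R^{d-1}$ be a finite $\sqrt{h^2-a^2}$-cover of the projection of $\Omega$, with $y\in\cS_2$. Then $\cS\triangleq\cS_1\times\cS_2$ is an $h$-cover of $\Omega$. (For $d=1$, take $\cS=\cS_1$.)

The matrix $\Sigma_{\cS\cS}$ is a Kronecker product, so
\[
k(x,x')-k_\cS(x,x')=\big(k(t,t')-k_{\cS_1}(t,t')\big)\big(k(y,y')-k_{\cS_2}(y,y')\big).
\]
Since $y\in\cS_2$, we have $k_{\cS_2}(y,y')=0$, and hence $k_\cS(x,x')=k_{\cS_1}(t,t')\,k(y,y')$. Taking $\cD=\{x\}$ and $\cS'=\{x'\}$ and using Lemma~\ref{lem3}, we get
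\begin{equation}\label{wlow}
W(h)\ge c_0\,k(y,y')\,\big(\phi_r(|t|)\,\phi_r(|t'|)\big)^N\big/N!,
\end{equation}
where $c_0>0$ depends only on $r,\rho,\rho'$. Since $\phi_r\ge r/e$ and $k(y,y')$ is bounded away from zero, Stirling's formula gives the lower bound in \eqref{first}.

For \eqref{second}, take $y=y'=0$, $t\in[\rho-2a,\rho]$, and $t'\in[\rho'-2a,\rho']$. By \eqref{dphi}, $\log\phi_r(\rho)-\log\phi_r(t)=O(a\log(1/a))$, and likewise for $t'$. Since $Na=r$, inequality \eqref{wlow} gives $\log W(h)\ge J(N)-O(\log(1/h))$. No estimate used for \eqref{second} involves $d$ or $\Omega$. \qed

\section{Proof of Theorem~\ref{thm3}}\label{app:thm3}

Let $\Pr$ denote the uniform distribution on $B_r$. We use two published results.
\begin{itemize}
\item \emph{Tube estimate} (Basu and Lerario 2023, Theorem~1.1, in codimension one). If $Z$ is the zero set of a nonzero real polynomial of degree at most $l$ on $\R^d$, then for all $t>0$,
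\[
\Pr\big(\operatorname{dist}(x,Z)\le t\big)\le\frac{16\,d\,l\,t}r\Big(1+\frac{(4l+1)t}r\Big)^{d-1}.
\]
\item \emph{Remez inequality} (Brudnyi and Ganzburg 1973). Let $E$ be a subset of positive volume of a convex body $K\subset\R^d$. Every real polynomial $p$ of degree at most $n$ satisfies
\[
\sup_K|p|\le\big(4d\operatorname{vol}(K)/\operatorname{vol}(E)\big)^n\sup_E|p|.
\]
\end{itemize}

\paragraph{Upper Bound.}
Let $n\triangleq\lfloor r/(150\kappa d\zeta)\rfloor$, with $\zeta$ so small that $n\ge1$, and let $R\triangleq\max\{2r,\rho'\}$. The function $\operatorname{dist}(\cdot,\cS)$ is $1$-Lipschitz, so its $L^2(\mu)$ norm is at most $\sqrt{\epsilon_\cD}+w_\cD\le\zeta$. By Markov's inequality, the set $U\triangleq\{x\in B_r:\operatorname{dist}(x,\cS)\le2\zeta\}$ has $\mu(U)\ge3/4$. Hence $\Pr(U)\ge3/(4\kappa)$.

Let $f$ vanish on $\cS$ with $\|f\|_\cH\le1$. Let $p$ be the Taylor polynomial of degree $n$ of the function $F$ in \eqref{rkhs}. By the Cauchy--Schwarz inequality,
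\[
\sup_{B_R}|F-p|\le\Big(\sum_{l>n}R^{2l}/l!\Big)^{1/2}\le\tau\triangleq e^{R^2/2}R^n/\sqrt{n!}.
\]
For $x\in U$, the point $c(x)$ lies in $B_R$, so $|p(c(x))|\le\tau$. In particular, $p^2-4\tau^2$ is a nonzero polynomial. Let $Z$ be its zero set. If $x\in U$ and $|p(x)|>2\tau$, then the segment from $x$ to $c(x)$ meets $Z$.

Put $y\triangleq dn\zeta/r\le1/(150\kappa)$, and note that $\kappa\ge1$. The tube estimate with $l=2n$ and $t=2\zeta$ gives
\[
\Pr\big(\operatorname{dist}(x,Z)\le2\zeta\big)\le64\,y\,e^{18y}\le1/(2\kappa).
\]
Therefore $\Pr(|p|\le2\tau)\ge1/(4\kappa)$. The Remez inequality on $B_R$ now yields
\[
\sup_{B_R}|f|\le\tau+\sup_{B_R}|p|\le3\tau\big(16\kappa d\,(R/r)^d\big)^n.
\]
By \eqref{power}, $\cL\le\sup_{B_R}P_\cS^2\le\exp(-n\log n+O(n))$, which is the upper bound.

\paragraph{Lower Bound.}
We place the support points on concentric spheres whose radii follow the usual cube-root rule of scalar quantization. Let
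\[
m\triangleq\lceil6r/(d\zeta)\rceil,\qquad \chi\triangleq3/(d+2)\le1,\qquad r_j\triangleq r(j/m)^\chi\quad(j=1,\dots,m),
\]
and let $Z$ be the union of the spheres $\|x\|=r_j$.

For $x$ uniform on $B_r$, write $\|x\|=rv^\chi$. Then $v$ has density $\chi d\,v^{\chi d-1}$ on $(0,1)$. Rounding $v$ up to a multiple of $1/m$ and using concavity gives $\operatorname{dist}(x,Z)\le r\chi v^{\chi-1}/m$. Since $\chi(d+2)=3$,
\[
\mathbb{E}\big[\operatorname{dist}(x,Z)^2\big]\le\frac{r^2\chi^3d}{m^2}\le\frac{27r^2}{d^2m^2}\le\frac34\zeta^2.
\]

Let $\cS\subset Z$ be a finite $(\zeta/20)$-cover of $Z$. Let $\cD\triangleq B_r\cap\zeta^4\mathbb{Z}^d$ and $\cS'\triangleq\{0\}$. Rounding $x$ to the lattice $\zeta^4\mathbb{Z}^d$ moves it by $O(\zeta^4)$. The rounded point has a law within total variation distance $O(\zeta^4)$ of the empirical distribution of $\cD$. So $w_\cD=O(\zeta^2)$, and for small $\zeta$,
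\[
\sqrt{\epsilon_\cD}+w_\cD\le\big(\sqrt3/2+1/20\big)\zeta+2w_\cD\le\zeta.
\]

The polynomial $F(x)\triangleq\prod_{j=1}^m(\|x\|^2-r_j^2)$ vanishes on $\cS$, and $|F(0)|=r^{2m}(m!/m^m)^{2\chi}\ge(r/e)^{2m}$. The moduli of its coefficients sum to at most $(d+r^2)^m$. By \eqref{rkhs}, the corresponding $f$ has $\|f\|_\cH\le(d+r^2)^m\sqrt{(2m)!}$. Since $0\in\cD$ and $|\cD|=O(\zeta^{-4d})$, equation \eqref{power} gives
\[
\cL\ge P_\cS(0)^2/\sqrt{|\cD|}\ge\exp(-2m\log m-O(m)).
\]
Substituting the value of $m$ proves the lower bound. \qed

\section{Proof of Proposition~\ref{prop2}}\label{app:prop2}

Translate so that $o=0$. Let $\cH$ now be the reproducing kernel Hilbert space of the given $k$, and define $k_\cS$ and $P_\cS$ using the modified $\Sigma_{\cS\cS}$. For $\lambda>0$, the kernel $k_\cS$ reproduces $\cH$ under the squared norm $\|f\|_\cH^2+\lambda^{-1}\sum_{s\in\cS}f(s)^2$. For $\lambda=0$, it reproduces the subspace vanishing on $\cS$. In both cases $|k_\cS(x,x')|\le P_\cS(x)P_\cS(x')$, and $P_\cS(x)=|f(x)|$ for some $f$ with $\|f\|_\cH\le1$ and $|f|\le\sqrt\lambda$ on $\cS$.

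Such an $f$ has the form $f(x)=\int e^{i\xi^\top x}g(\xi)\,d\nu(\xi)$ with $\|g\|_{L^2(\nu)}\le1$. So $f$ is $n$ times continuously differentiable, and its $n$-th derivative in any unit direction is bounded by $\sqrt{m_{2n}}$.

On a line meeting $B_r$, let $p$ interpolate $f$ at the zeros of the polynomial $q$ of Lemma~\ref{lem2}, counted with multiplicity. The interpolation remainder formula and Lemma~\ref{lem2}(i) give
\[
|f(b+tu)-p(t)|\le\frac{\sqrt{m_{2n}}}{n!}\,|q(t)|\le\frac{\sqrt{m_{2n}}}{n!}\,\big|\omega_n(\|b+tu\|)\big|.
\]
Proposition~\ref{prop1} with $\delta=\sqrt{m_{2n}}/n!$ and $\delta_0=\sqrt\lambda$ gives $P_\cS(x)\le\beta(x)$, and \eqref{main} follows. \qed

\end{document}
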